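# Convergence of Functional Actor-Critic: A Short Proof by Pathwise Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (2025) proved that off-policy actor-critic with a linear functional critic converges in policy-gradient norm under target-based TD, partial coverage, and changing behavior policies. We give a short, self-contained proof for the same algorithm under the same assumptions. We measure the sampling noise along the noiseless TD trajectory, so that it does not depend on the random iterates. A one-line deterministic inequality then bounds the distance between the two trajectories by partial sums of this noise, and an elementary induction bounds the moments of these sums. This single estimate yields both the evaluation guarantee and the actor-critic guarantee, without a stochastic drift argument, delayed iterates, blocking, a Poisson equation, or a martingale concentration inequality.

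## 1 Introduction

A **functional critic** takes the policy as one of its inputs (Harb et al., 2020; Faccio et al., 2021), so one fitted critic can serve several actor updates. Bai et al. (2025) use this property in an off-policy actor-critic (AC) algorithm with two tests. One decides when to replace the behavior policy, and the other decides when to refit the critic. Their main result, Theorem 2 of that paper, bounds the average squared policy gradient over $M$ updates by $O(1/M)$ plus a term set by the critic accuracy.

**Sources of difficulty.** The critic is trained on a Markov trajectory, so each sample is correlated with the iterate that it updates. Its feature covariance may be singular. Moreover, the number of actor updates served by a critic depends on that critic's own error, so a mean-square evaluation bound does not by itself give the theorem. The original analysis therefore treats the inner TD loop twice, once by a Lyapunov drift argument and once by a blocked martingale argument.

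**A pathwise approach.** With the target frozen, the inner loop is least-squares stochastic gradient descent, and each of its steps is nonexpansive. We compare it with gradient descent on the population loss and evaluate the noise along that deterministic path. The comparison holds for every sample sequence. Markov dependence then matters only for sums of fixed, bounded functions of the chain.

**Contributions.**

1. **One estimate for the inner loop.** Two short lemmas bound all moments of the last TD iterate. The bound holds for every step size in $(0,1]$, every initial state, and singular covariances.
2. **A complete short proof of convergence.** We deduce both the evaluation theorem and the main theorem of Bai et al. with explicit constants. Beyond elementary inequalities, we import only the geometric convergence of finite ergodic Markov chains. The factor $\max\{C_{\max},d\}$ in the original proof improves to $\max\{C_{\max},1\}$.

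The individual tools have classical antecedents, which we credit in Section 4.

## 2 Preliminaries

**MDP and Objective.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, rewards $r(s,a)$ lie in $[0,1]$, and the discount is $\gamma\in[0,1)$. Put $H=(1-\gamma)^{-1}$ and let $\lceil q\rceil$ denote a value function $q$ clipped to $[0,H]$. The action-value function $Q^\pi$ takes values in $[0,H]$ and is the fixed point of
$$\mathcal T^\pi q=r+\gamma\mathbf P^\pi q,$$
where $\mathbf P^\pi$ is the transition matrix on state–action pairs.

The policy class is $\Pi=\{\pi_\theta\}$. The actor update has no projection, so we let $\theta$ range over $\mathbb R^d$ (any open convex set containing the iterates would do). For an initial distribution $\rho$, the objective is
$$J(\theta)=\mathbb E_{s\sim\rho}\sum_a\pi_\theta(a|s)Q^{\pi_\theta}(s,a),\qquad J^\star=\sup_\theta J(\theta).$$

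**Norms.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. For $\mathbf A\succeq0$, put $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$ and $\|u\|_{\mathbf A^{-1}}=\lim_{c\downarrow0}\|u\|_{(\mathbf A+c\mathbf I)^{-1}}$. Passing to the limit in Cauchy–Schwarz gives
$$|u^\top x|\le\|u\|_{\mathbf A^{-1}}\|x\|_{\mathbf A}\qquad\text{whenever }\|u\|_{\mathbf A^{-1}}<\infty.\tag{1}$$
Terms of weight zero are omitted from sums and expectations.

## 3 Methodology

This section states the assumptions and algorithms of Bai et al. (2025), followed by the two guarantees. All proofs are in Appendix A.

### 3.1 Linear Function Approximation Setup

**Assumption 1 (Mixing).** Each $\pi\in\Pi$ induces an irreducible, aperiodic transition matrix $P_\pi$ on $\mathcal S$.

We write $d^\pi$ for its stationary law and also for the law $d^\pi(s)\pi(a|s)$ on pairs. The associated $L^2$ norm is $\|\cdot\|_{d^\pi}$.

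**Assumption 2 (Linear Representation).** There are features $\phi^\pi(s,a)\in\mathbb R^d$ of norm at most $1$ and a vector $\xi^\star$ with $|\xi^\star|\le L$ such that $Q^\pi=\Phi^\pi\xi^\star$ for all $\pi\in\Pi$. Here $(\Phi^\pi\xi)(s,a)=\phi^\pi(s,a)^\top\xi$.

**Assumption 3 (Approximate Completeness).** For each $\xi$ there is $\xi'$ with $\|\Phi^\pi\xi'-\mathcal T^\pi\lceil\Phi^\pi\xi\rceil\|_\infty\le\mathcal E$ for all $\pi\in\Pi$.

Let $D\phi$ be the matrix with rows $\partial_j\phi^\top$, where $\partial_j=\partial/\partial\theta_j$, and set
$$\mathbf G_\theta=\mathbb E_{s\sim\rho}\sum_a\Big[\nabla\pi_\theta(a|s)\,\phi^{\pi_\theta}(s,a)^\top+\pi_\theta(a|s)\,D\phi^{\pi_\theta}(s,a)\Big].$$
The product rule gives $\nabla J(\theta)=\mathbf G_\theta\xi^\star$, and a critic $\xi$ supplies the estimate $\mathbf G_\theta\xi$. For a target policy $\pi$ and behavior policy $\mu$, define
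$$\mathbf A_\pi=\mathbb E_{d^\pi}[\phi^\pi\phi^{\pi\top}],\qquad\widetilde{\mathbf A}_\pi=\mathbb E_{d^\mu}[\phi^\pi\phi^{\pi\top}],\qquad\mathcal C(\pi,\mu)=\mathbb E_{d^\pi}\|\phi^\pi\|^2_{\widetilde{\mathbf A}_\pi^{-1}}.$$

**Assumption 4 (Gradient Compatibility).** At every reference policy $\pi_\theta$ of Algorithm 2 below, $\mathbf G_\theta^\top\mathbf G_\theta\preceq\kappa_{\rm g}^2\mathbf A_{\pi_\theta}$.

**Assumption 5 (Smoothness).** For each $(s,a)$, the maps $\pi_\theta(a|s)$ and $\phi^{\pi_\theta}(s,a)$ and their first derivatives are $L$-Lipschitz in $\theta$.

Assumption 5 is the smoothness condition as formalized in the appendix of Bai et al.

### 3.2 Target-Based Evaluation with Partial Coverage

> **Algorithm 1: Target-based evaluation of $\pi$ from $\mu$**
>
> Set $\hat\xi_0=0$. For $t=0,\dots,T-1$:
>
> 1. Run $\mu$ to obtain $s_0,a_0,\dots,s_K$. The state $s_0$ may depend on the past.
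> 2. Starting from $x_0=0$, with $\phi_n=\phi^\pi(s_n,a_n)$, compute for $0\le n<K$
> $$y_n=r(s_n,a_n)+\gamma\sum_a\pi(a|s_{n+1})\lceil\Phi^\pi\hat\xi_t\rceil(s_{n+1},a),\qquad x_{n+1}=x_n+\alpha\phi_n(y_n-\phi_n^\top x_n).$$
> 3. Set $\hat\xi_{t+1}=x_K$.
>
> Return $\hat\xi_T$.

Let $\lambda\in(0,1]$ be a lower bound on the nonzero eigenvalues of $\widetilde{\mathbf A}_\pi$. We measure mixing by
$$\beta_m=\max_s\|P_\mu^m(s,\cdot)-d^\mu\|_1,\qquad\tau=1+\sum_{m\ge0}\beta_m.$$
For a finite irreducible aperiodic chain, $\beta_m$ decays geometrically (Levin and Peres, 2017, Theorem 4.9), so $\tau<\infty$. Given $\epsilon\in(0,1)$, choose an integer $K$ and a step size $\alpha$ by
$$h=\frac1\lambda\log\frac{4H}\epsilon,\qquad K\ge\frac{256H^2\tau h^3}{\lambda\epsilon^2},\qquad\alpha=\frac hK.\tag{2}$$
Thus $K=\tilde O(\epsilon^{-2})$ suffices.

**Theorem 1 (Evaluation under Partial Coverage).** *Suppose that Assumptions 1–3 hold and $\mathbf A_\pi\preceq C\widetilde{\mathbf A}_\pi$. One may take $C=\mathcal C(\pi,\mu)$ when this is finite, and $C=1$ when $\mu=\pi$. Under (2), there is a random variable $W\ge0$ with $\|W\|_{L^p}\le\epsilon\sqrt p$ for all even $p\ge2$ such that*
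$$\|\hat\xi_T-\xi^\star\|_{\mathbf A_\pi}\le H\big[\gamma^T+\mathcal E+\sqrt C\,(\mathcal E+W)\big].\tag{3}$$
*In particular,*
$$\mathbb E\|\Phi^\pi\hat\xi_T-Q^\pi\|_{d^\pi}^2\le4H^2\big[\gamma^{2T}+\mathcal E^2+C(\mathcal E^2+2\epsilon^2)\big].$$

### 3.3 Off-Policy AC: Algorithm and Convergence

Epoch $k$ begins at a reference policy $\bar\pi^{(k)}$ with parameter $\theta_0^{(k)}$ and covariance $\mathbf A_k=\mathbf A_{\bar\pi^{(k)}}$. With $\pi$ and $\phi$ evaluated at the current parameter $\theta_t^{(k)}$, the trust metric $\Delta_{k,t}$ is the larger of
$$\mathcal C_1=\max_j\mathbb E_{s\sim\rho}\sum_a|\partial_j\pi(a|s)|\,\|\phi(s,a)\|_{\mathbf A_k^{-1}},\qquad\mathcal C_2=\mathbb E_{s\sim\rho}\sum_a\pi(a|s)\max_j\|\partial_j\phi(s,a)\|_{\mathbf A_k^{-1}}.$$

> **Algorithm 2: Functional AC with dual trust-coverage**
>
> Start from $\theta_0^{(0)}$ and $\mu=\bar\pi^{(0)}$. For $k=0,1,\dots$:
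>
> 1. If $\mathcal C(\bar\pi^{(k)},\mu)>C_{\max}$, set $\mu\leftarrow\bar\pi^{(k)}$.
> 2. Obtain $\xi^{(k)}$ from Algorithm 1 for the pair $(\bar\pi^{(k)},\mu)$, using (2) for this pair and $T\ge H\log(1/\epsilon)$.
> 3. For $t=1,2,\dots$, set $\theta_t^{(k)}=\theta_{t-1}^{(k)}+\eta\,\mathbf G_{\theta_{t-1}^{(k)}}\xi^{(k)}$. As soon as $\Delta_{k,t}>2$, set $\theta_0^{(k+1)}=\theta_t^{(k)}$ and end the epoch.

We stop after $M\ge1$ actor updates and let $T_k$ be the number made in epoch $k$.

**Theorem 2 (Convergence of Functional AC).** *Suppose that Assumptions 1–5 hold. Then $\nabla J$ has a Lipschitz constant $L_J\le2|\mathcal A|L^2(1+L)$. Put $c_{\rm g}=\max\{\kappa_{\rm g}^2,16d\}$ and $C_*=\max\{C_{\max},1\}$. For $0<\eta\le1/L_J$,*
$$\frac1M\mathbb E\sum_k\sum_{t=0}^{T_k-1}|\nabla J(\theta_t^{(k)})|^2\le\frac{2\big(J^\star-J(\theta_0^{(0)})\big)}{\eta M}+11\,C_*\,c_{\rm g}H^2\big[\mathcal E^2+(2+\log M)\epsilon^2\big].\tag{4}$$

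**Remark (Comparison with the original statement).** Bai et al. write the last term as $\tilde O(c_{\rm g}\bar\epsilon^2)$ with $\bar\epsilon=\sqrt{C_{\max}}(\epsilon+\mathcal E)$. The explicit bound behind that notation is (4) with $12\max\{C_{\max},d\}$ in place of $11C_*$, so (4) implies it.

They abbreviate the inner budget as $K\asymp\epsilon^{-2}$. The schedule in their appendix has order $\epsilon^{-2}\log^3(1/\epsilon)\log T$, and (2) has order $\epsilon^{-2}\log^3(1/\epsilon)$. Their statements leave the dependence of $K$ on $\lambda$ unspecified. Ours is $\lambda^{-4}$, whereas tracking constants through their tail bound would give $\lambda^{-3}$. Neither $\lambda$ nor $\tau$ enters (4).

## 4 Related Work

### 4.1 Target Networks and Functional Critics

Algorithm 1 is the policy-evaluation form of the truncated target-network method of Chen, Clarke and Maguluri (2023). Bellman contraction in the stationary $L^2$ norm goes back to Tsitsiklis and Van Roy (1997). We follow Bai et al. (2025) in combining this contraction with feature coverage and in reducing the actor bound to the largest critic error. Our simplification concerns the probabilistic analysis, which makes up most of their proof.

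### 4.2 Stochastic Approximation with Markovian Noise

One standard method replaces the current iterate by the iterate one mixing time earlier (Srikant and Ying, 2019; Chen et al., 2022). Mitra (2024) gives a streamlined mean-square version. For tail bounds, Bai et al. and Sarkar et al. (2026) combine this delay with blocking. A second method extracts a martingale through the Poisson equation (Benveniste et al., 1990; Lee and Orabona, 2026). Both methods evaluate the noise at a random iterate, so both must control the size and movement of that iterate.

### 4.3 Pathwise Comparisons and Moment Inequalities

Evaluating noise along an averaged trajectory is classical in averaging theory (Khasminskii, 1966; Solo and Kong, 1995). For nonexpansive iterations, Bravo and Cominetti (2022) subtract aggregated noise, and Tamizholi et al. (2026) compare with auxiliary noiseless trajectories. The computation in our Lemma 1 is the energy inequality for the least-mean-squares filter (Hassibi et al., 1996).

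The closest argument we know is that of Even (2023, Theorem 3), which builds on Mishchenko et al. (2020). It bounds Markovian SGD by partial sums of the gradients at the optimum and assumes that every sample loss is strongly convex. Our sample losses have Hessians of rank at most one. Comparing with the whole noiseless path lets the population loss supply the contraction, so the samples need only be nonexpansive.

Up to its constant, Lemma 2 is a bounded case of the moment inequalities of Dedecker and Doukhan (2003) and Dedecker and Merlevède (2015, Theorem 2.1), which follow a method of Rio. We use their second-derivative idea. Restricting to even moments reduces it to a short induction.

**Relation to the original proof.** The table lists the steps that change.

| Task | Bai et al. (2025) | This paper |
|---|---|---|
| Mean-square inner error | Separate drift theorem in a seminorm | The case $p=2$ of Lemma 3 |
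| Dependence between iterate and sample | Iterate bound, initial window, delay, and replacement error | Lemma 1 |
| Concentration | Interleaved martingales and vector Azuma–Hoeffding | Lemma 2 |
| Passage to the largest critic error | Three union bounds and tail integration | Minkowski's inequality and one choice of $p$ |

## 5 Conclusion

The convergence of functional actor-critic follows from a deterministic comparison of two least-squares recursions and a moment bound for sums along a Markov chain. The comparison relies on the frozen target, which makes every sample update nonexpansive. It therefore does not directly cover TD without a target network.

## Appendix A. Proofs for Section 3

### A.1 A Moment Bound for the Inner Loop

For vectors $g_0,\dots,g_{K-1}$, write $S_n=\sum_{i<n}g_i$.

**Lemma 1 (Pathwise comparison).** *Let $0<\alpha\le1$ and $|\phi_n|\le1$. If $u_0=0$ and $u_{n+1}=u_n-\alpha\phi_n\phi_n^\top u_n+\alpha g_n$, then*
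$$|u_K|\le\alpha|S_K|+\Big(\alpha^3\sum_{n<K}|S_n|^2\Big)^{1/2}.$$

*Proof.* Put $v_n=u_n-\alpha S_n$. Then $v_0=0$ and $v_{n+1}=v_n-\alpha\phi_n\phi_n^\top u_n$. Since $\alpha|\phi_n|^2\le1$,
$$|v_{n+1}|^2-|v_n|^2\le-2\alpha(\phi_n^\top v_n)(\phi_n^\top u_n)+\alpha(\phi_n^\top u_n)^2\le\alpha\big(\phi_n^\top(u_n-v_n)\big)^2\le\alpha^3|S_n|^2.$$
Sum over $n<K$ and use $u_K=\alpha S_K+v_K$. ∎

**Lemma 2 (Moments of partial sums).** *Let $(g_i)$ be adapted to a filtration $(\mathcal F_i)$. Suppose that $|g_i|\le B$ and $\sum_{j\ge i}|\mathbb E[g_j\mid\mathcal F_i]|\le\tau B$ almost surely for each $i$. Then $\|S_n\|_{L^p}\le B\sqrt{p\tau n}$ for all $n\le K$ and all even $p\ge2$.*

*Proof.* Extend to real times by $g_t=g_{\lfloor t\rfloor}$ and $S_t=\int_0^tg_u\,du$. The polynomial $\psi(x)=|x|^p$ and its gradient vanish at $0$, and $\|\nabla^2\psi(x)\|_{\rm op}\le p(p-1)|x|^{p-2}$. Applying the fundamental theorem of calculus twice and exchanging the integrals gives
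$$|S_t|^p=\int_0^t\!\!\int_0^v g_v^\top\nabla^2\psi(S_u)\,g_u\,du\,dv=\int_0^t(S_t-S_u)^\top\nabla^2\psi(S_u)\,g_u\,du.$$
Both $S_u$ and $g_u$ are $\mathcal F_{\lfloor u\rfloor}$-measurable. The increment $S_t-S_u$ is a combination of the $g_j$ with $j\ge\lfloor u\rfloor$, with deterministic coefficients in $[0,1]$. Its conditional mean given $\mathcal F_{\lfloor u\rfloor}$ therefore has norm at most $\tau B$. Hence
$$\mathbb E|S_t|^p\le p(p-1)\,\tau B^2\int_0^t\mathbb E|S_u|^{p-2}\,du.$$
Induction on $q$, starting from $\mathbb E|S_t|^0=1$, gives
$$\mathbb E|S_t|^{2q}\le\frac{(2q)!}{q!}(\tau B^2t)^q\le(2q\,\tau B^2t)^q.\qquad∎$$

Now consider iteration $t$ of Algorithm 1 and condition on the past, so that $\hat\xi_t$ and $s_0$ are fixed. Abbreviate
$$\Phi=\Phi^\pi,\qquad\mathbf A=\widetilde{\mathbf A}_\pi,\qquad f=\mathcal T^\pi\lceil\Phi\hat\xi_t\rceil.$$
Let $x^\circ$ be the least-norm minimizer of $\|\Phi x-f\|_{d^\mu}$. Thus $\Phi x^\circ$ is the orthogonal projection of $f$ onto the feature span in $L^2(d^\mu)$.

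**Lemma 3 (Inner-loop error).** *For $0<\alpha\le1$, $K\ge1$ and even $p\ge2$, the error $Z=\|x_K-x^\circ\|_{\mathbf A}$ satisfies*
$$\|Z\|_{L^p}\le He^{-\lambda\alpha K}+4H\alpha\big(1+\sqrt{\alpha K}\big)\sqrt{p\tau K/\lambda}.\tag{5}$$
*Under (2), $\|Z\|_{L^p}\le\epsilon\sqrt p$.*

*Proof.* **Step 1: The noiseless path.** We have $0\preceq\mathbf A\preceq\mathbf I$, $x^\circ\in\operatorname{Range}(\mathbf A)$ and $\mathbf Ax^\circ=\mathbb E_{d^\mu}[\phi^\pi f]$. Both $f$ and $y_n$ take values in $[0,H]$. Hence $\|x^\circ\|_{\mathbf A}\le\|f\|_{d^\mu}\le H$ and $|x^\circ|\le H/\sqrt\lambda$. The deterministic sequence
$$m_n=\big(\mathbf I-(\mathbf I-\alpha\mathbf A)^n\big)x^\circ$$
satisfies $m_0=0$ and $m_{n+1}=m_n+\alpha\mathbf A(x^\circ-m_n)$. Diagonalizing $\mathbf A$ shows that
$$|m_n|\le H/\sqrt\lambda,\qquad\|m_K-x^\circ\|_{\mathbf A}\le He^{-\lambda\alpha K}.\tag{6}$$

**Step 2: The noise along this path.** Define
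$$g_n=\phi_n(y_n-\phi_n^\top m_n)-\mathbf A(x^\circ-m_n).$$
This is a deterministic function of $(s_n,a_n,s_{n+1})$. Since $\mathbb E[y_n\mid s_n,a_n]=f(s_n,a_n)$, the subtracted term is the mean of the first term when $s_n\sim d^\mu$. Thus $g_n$ has stationary mean zero, and (6) gives $|g_n|\le B:=4H/\sqrt\lambda$.

Let $\mathcal F_i$ be generated by the trajectory up to $s_{i+1}$. For $j>i$, the law of $s_j$ given $\mathcal F_i$ is $P_\mu^{j-i-1}(s_{i+1},\cdot)$. Therefore $|\mathbb E[g_j\mid\mathcal F_i]|\le B\beta_{j-i-1}$, and Lemma 2 gives $\|S_n\|_{L^p}\le B\sqrt{p\tau K}$ for all $n\le K$.

**Step 3: Comparing the paths.** The difference $u_n=x_n-m_n$ obeys the recursion of Lemma 1. Minkowski's inequality in $L^p$ and in $L^{p/2}$ gives
$$\|u_K\|_{L^p}\le\alpha\|S_K\|_{L^p}+\Big(\alpha^3\sum_{n<K}\|S_n\|_{L^p}^2\Big)^{1/2}\le\alpha\big(1+\sqrt{\alpha K}\big)B\sqrt{p\tau K}.$$
Since $Z\le|u_K|+\|m_K-x^\circ\|_{\mathbf A}$, this and (6) prove (5).

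Under (2) we have $1\le h=\alpha K\le K$. The first term of (5) equals $\epsilon/4$, and the second is at most $8H\sqrt{p\tau h^3/(\lambda K)}\le\epsilon\sqrt p/2$. ∎

### A.2 Proof of Theorem 1

**Step 1: Coverage.** If $\mathcal C(\pi,\mu)<\infty$, then (1) gives
$$\|x\|_{\mathbf A_\pi}^2=\mathbb E_{d^\pi}(\phi^{\pi\top}x)^2\le\mathcal C(\pi,\mu)\|x\|_{\mathbf A}^2.$$
If $\mu=\pi$, then $\mathbf A_\pi=\mathbf A$. This justifies both choices of $C$.

**Step 2: One target update.** Put $R_t=\|\hat\xi_t-\xi^\star\|_{\mathbf A_\pi}=\|\Phi\hat\xi_t-Q^\pi\|_{d^\pi}$. Let $f$, $x^\circ$ and $Z_t=Z$ be as above for iteration $t$. By Jensen's inequality and stationarity, $\mathbf P^\pi$ is nonexpansive in $L^2(d^\pi)$. Clipping does not increase the distance to $Q^\pi$. Hence
$$\|f-Q^\pi\|_{d^\pi}\le\gamma R_t.$$
Choose $\xi'$ with $\|\Phi\xi'-f\|_\infty\le\mathcal E$. The function $\Phi(x^\circ-\xi')$ is the orthogonal projection of $f-\Phi\xi'$ in $L^2(d^\mu)$, so $\|x^\circ-\xi'\|_{\mathbf A}\le\mathcal E$. Therefore
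$$R_{t+1}\le\|\hat\xi_{t+1}-\xi'\|_{\mathbf A_\pi}+\|\Phi\xi'-f\|_{d^\pi}+\|f-Q^\pi\|_{d^\pi}\le\sqrt C\,(Z_t+\mathcal E)+\mathcal E+\gamma R_t.$$

**Step 3: Unrolling.** Since $R_0\le H$, iterating this inequality gives (3) with
$$W=(1-\gamma)\sum_{t<T}\gamma^{T-1-t}Z_t.$$
Lemma 3 holds conditionally on every past, so $\|Z_t\|_{L^p}\le\epsilon\sqrt p$ also holds unconditionally. The weights in $W$ sum to at most $1$, so Minkowski's inequality gives $\|W\|_{L^p}\le\epsilon\sqrt p$. Squaring (3) and taking $p=2$ gives the mean-square bound. ∎

### A.3 Proof of Theorem 2

Every epoch makes at least one update, so at most $M$ epochs begin. Put $X_k=\|\xi^{(k)}-\xi^\star\|_{\mathbf A_k}$ if epoch $k$ begins, and $X_k=0$ otherwise.

**Step 1: Gradient error.** Consider an update from $\theta=\theta_t^{(k)}$ with $0\le t<T_k$. Its gradient error is $\delta=\mathbf G_\theta(\xi^{(k)}-\xi^\star)$. If $t=0$, Assumption 4 gives $|\delta|\le\kappa_{\rm g}X_k$. If $t\ge1$, the epoch has not ended, so $\Delta_{k,t}\le2$. Applying (1) to each term of $\mathbf G_\theta$ then bounds every coordinate of $\delta$ in absolute value by $(\mathcal C_1+\mathcal C_2)X_k\le4X_k$. In both cases,
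$$|\delta|^2\le c_{\rm g}X_k^2.$$

**Step 2: Ascent.** Assumption 5 gives $|\nabla\pi_\theta(a|s)|\le L$ and $\|D\phi\|_{\rm op}\le L$. Each of the two products in $\mathbf G_\theta$ is therefore $(L+L^2)$-Lipschitz, and $\nabla J=\mathbf G_\theta\xi^\star$ is $2|\mathcal A|L^2(1+L)$-Lipschitz. With $g=\nabla J(\theta)$ and $\eta L_J\le1$,
$$J\big(\theta+\eta(g+\delta)\big)-J(\theta)\ge\eta\,g^\top(g+\delta)-\frac\eta2|g+\delta|^2=\frac\eta2\big(|g|^2-|\delta|^2\big).$$
Summing over the $M$ updates gives, on every sample path,
$$\frac1M\sum_k\sum_{t<T_k}|\nabla J(\theta_t^{(k)})|^2\le\frac{2\big(J^\star-J(\theta_0^{(0)})\big)}{\eta M}+c_{\rm g}\max_{k<M}X_k^2.\tag{7}$$

**Step 3: The largest critic error.** At each call to the evaluator, either $\mathcal C(\bar\pi^{(k)},\mu)\le C_{\max}$ or $\mu=\bar\pi^{(k)}$. Theorem 1 thus applies with $C=C_*$, conditionally on the history before the call. Since $\gamma^T\le e^{-T/H}\le\epsilon$ and $C_*\ge1$,
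$$X_k\le H\sqrt{C_*}\,(\epsilon+2\mathcal E+W_k),\qquad\|W_k\|_{L^p}\le\epsilon\sqrt p\quad\text{for even }p\ge2,$$
where $W_k=0$ if epoch $k$ does not begin. Take $p=2+2\lfloor\log M\rfloor$, so that $M^{2/p}\le e$. By Jensen's inequality,
$$\mathbb E\max_{k<M}W_k^2\le\Big(\sum_{k<M}\mathbb EW_k^p\Big)^{2/p}\le M^{2/p}p\,\epsilon^2\le2e(1+\log M)\epsilon^2.$$
Minkowski's inequality and Cauchy–Schwarz now give
$$\mathbb E\max_{k<M}X_k^2\le H^2C_*\Big(\epsilon+2\mathcal E+\epsilon\sqrt{2e(1+\log M)}\Big)^2\le(5+2e)H^2C_*\big[\mathcal E^2+(2+\log M)\epsilon^2\big].$$
Since $5+2e<11$, taking expectations in (7) proves (4). ∎
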